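# Large-Signal Grid-Synchronization Stability of PLL-based VSCs on Stable Linear Networks Using an Impedance Criterion

Claude

*Autonomous unpublished manuscript*

*Abstract*—Large-signal grid-synchronization stability (GSS) of voltage source converters (VSCs) is usually certified on a reduced model, where an ideal current source feeds an RL line. Such a certificate does not apply to a grid with resonances or delays. This paper proves a large-signal criterion based on the frequency response of the network. It covers any number of VSCs with different PI-type phase-locked loops (PLLs) and constant current references on a stable, balanced, linear network, which may include filters and stationary-frame current controllers. If the impedance lies inside an admissible envelope and each synchronizing coefficient exceeds an explicit threshold, a Lyapunov function certifies a region of attraction. The threshold is exact for one inverter at unity power factor with ideal current control and a critical PLL frequency below the fundamental: below the threshold, some passive grid inside the envelope is unstable. The function of Zhang, Zhang and Cai is recovered as the envelope shrinks to an RL line. Outer control loops and limiters are not covered.

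## I. INTRODUCTION

The stability of PLL-based VSCs is studied with two separate sets of tools. Small-signal stability is assessed by impedance criteria [2], which accept a grid of any complexity but do not say how large a disturbance can be survived. Loss of synchronization (LOS) after a fault is assessed by direct methods, which estimate a region of attraction (ROA) but need a model of very low order.

For a current source behind an RL line, the equal-area criterion [3] has been followed by the Lyapunov functions (LFs) of Zhang, Zhang and Cai [1] and of Mansour et al. [4]. The LF of [1] is the starting point here. It treats the negative damping of the line inductance exactly, using the fact that this term is a constant times the derivative of the PLL angle. A single additional capacitor destroys that property.

Later work has enlarged the model in several directions. The energy function of [5] covers several PI-controlled converters, with an approximation of the path-dependent term due to the line. Interactions with the current loop and with parallel VSCs are estimated in [6], and control loops with separated bandwidths are treated in [7]. Mixed grid-following and grid-forming systems are studied by a local energy function in [8], and by a small-gain argument with first-order PLLs and an algebraic network in [9]. Decentralized certificates, including nonlinear ones based on passivity indices, are collected in [10]. Sum-of-squares certification of full-order models is reported to be impractical, and a region certified on a reduced model can extend beyond the full-order ROA [11].

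What is missing is an ROA estimate for the standard PLL that holds on the unreduced network and can be obtained from its impedance. This paper provides one, for constant current references and stable linear electrical dynamics. The main observation is that the network is linear in the phasor $e^{j\delta}$, and that the PLL sees the response only through a rotation, which preserves magnitude. An impedance bound therefore remains valid during swings of any size. The contributions are:

i. an LF and a stability criterion for any number of VSCs, including a test that need not deteriorate as their number grows (Theorem 1);

ii. a converse for one unity-power-factor inverter, showing that the threshold in this criterion cannot be lowered even for passive grids (Theorem 2);

iii. for one VSC, an extension to PI current control in the PLL frame, and a global convergence condition when the PLL integrator is disabled (Propositions 1 and 2).

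The proofs use classical tools: Popov's multiplier and the Bakaev–Guzh device [12], available storage [13], and small-gain and integral quadratic estimates [14]. Invariance of a stability test under changes of the $dq$ frame also appears in [15].

## II. SYSTEM MODELING AND STEADY STATES

### A. The GSS Model on a Dynamic Network

Consider $N$ VSCs. The PLL of VSC $k$ has gains $k_{\mathrm p,k},k_{\mathrm i,k}>0$ and angle $\omega_{\mathrm g}t+\delta_k$. Its current reference is $I_ke^{j(\omega_{\mathrm g}t+\delta_k)}$, with $I_k\in\mathbb C$ constant. The rest of the system is assumed balanced, linear, time-invariant and stable. It comprises lines, loads, filters, delays and stationary-frame current controllers. Let $Z(s)$ be its transfer matrix from the current references to the voltages measured by the PLLs. With ideal current control, $Z$ is the grid impedance.

Assume that the post-fault system has a steady state with angles $\delta_{\mathrm s,k}$, and put
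$$\Delta_k=\delta_k-\delta_{\mathrm s,k},\qquad \varepsilon_k=e^{j\Delta_k}-1,\qquad \gamma_k=k_{\mathrm p,k}/k_{\mathrm i,k}.$$
Let $v_k$ be $k_{\mathrm i,k}$ times the measured voltage, expressed in the steady-state frame of PLL $k$. Its steady value $v_{\mathrm s,k}$ is real. The PLL equations are
$$\dot\Delta_k=\gamma_ku_k+x_k,\qquad \dot x_k=u_k,\qquad u_k=\operatorname{Im}(e^{-j\Delta_k}v_k).\tag{1}$$
The map from $\varepsilon$ to $v-v_{\mathrm s}$ is linear without any approximation, with transfer matrix
$$T_{kl}(s)=k_{\mathrm i,k}\,e^{-j\delta_{\mathrm s,k}}Z_{kl}(s+j\omega_{\mathrm g})\,I_le^{j\delta_{\mathrm s,l}}.$$

Split $T$ into local RL-type terms and a remainder:
$$T(s)=M+sH+G(s)\operatorname{diag}(\sigma_k+\rho_ks).\tag{2}$$
Here $M$ and $H$ are constant complex diagonal matrices, and $G$ is bounded and analytic in $\operatorname{Re}s>0$. It need not be rational. With $h_k=\operatorname{Re}H_k$, it is assumed throughout that
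$$\sigma_k\ge0,\qquad \rho_k>0,\qquad 0<\gamma_k(h_k+\rho_k)<1.\tag{3}$$
The criterion will require $G$ to have gain below one. For one VSC, this means that $T(j\nu)$ stays within the *envelope* of radius $\sqrt{\sigma^2+\rho^2\nu^2}$ around $M+j\nu H$.

Write $\|\cdot\|$ and $\|\cdot\|_t$ for the norms of $L^2[0,\infty)$ and $L^2[0,t]$. Then $G$ is a causal operator on $L^2[0,\infty)$ with norm $\|G\|_\infty$. For $t\ge0$ the network equation is
$$v=v_{\mathrm s}+M\varepsilon+H\dot\varepsilon+G\zeta+r,\qquad \zeta_k=\sigma_k\varepsilon_k+\rho_k\dot\varepsilon_k.\tag{4}$$
The signal $r$, assumed to be in $L^2$, contains the transient left by the fault and any later disturbance of the sources. It is found by setting $\zeta=0$. When all $\sigma_k=0$, it is the voltage transient with the PLL angles frozen at $t=0$. Solutions of (1), (4) are understood with $\Delta,x$ absolutely continuous and $\dot\Delta,\dot x$ locally square integrable.

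Substituting (4) into (1) gives
$$u_k=-f_k(\Delta_k)+h_k\dot\Delta_k+d_k,\tag{5}$$
where
$$f_k(\Delta)=(v_{\mathrm s,k}-\operatorname{Re}M_k)\sin\Delta-\operatorname{Im}M_k\,(1-\cos\Delta),\qquad d_k=\operatorname{Im}\big[e^{-j\Delta_k}(G\zeta+r)_k\big].$$
Since $|e^{j\Delta_k}|=1$, every trajectory satisfies
$$|d_k|\le|(G\zeta+r)_k|,\qquad |\zeta_k|^2=\sigma_k^2|\varepsilon_k|^2+\rho_k^2\dot\Delta_k^2+\sigma_k\rho_k\frac{d}{dt}|\varepsilon_k|^2.\tag{6}$$

The model of [1] is the case $N=1$, $G=0$, $r=0$. If the time unit is chosen so that $k_{\mathrm i}U_{\mathrm g}=1$, where $U_{\mathrm g}$ is the source voltage, then $f=\sin\delta-m$. The parameters $m,\gamma,h$ are those of [1], whose time variable differs by the constant factor $1-\gamma h$.

### B. The Threshold for the Steady State

Consider one VSC and drop the index. The slope $f'(0)$ is its synchronizing coefficient. Linearizing (1), (5) gives $F(s)\Delta=d$, where
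$$F(s)=\frac{s^2}{1+\gamma s}-hs+f'(0).\tag{7}$$
With $p=\nu^2/(1+\gamma^2\nu^2)$,
$$F(j\nu)=f'(0)-p+j\nu(\gamma p-h).\tag{8}$$
Hence $|F(j\nu)|^2\le\sigma^2+\rho^2\nu^2$ exactly when $(f'(0)-p)^2\le R(p)$, where
$$R(p)=\sigma^2+\frac{p}{1-\gamma^2p}\big[\rho^2-(\gamma p-h)^2\big].$$
The largest synchronizing coefficient at which the envelope can cancel $F(j\nu)$ is therefore
$$c=\max\big\{p+\sqrt{R(p)}:\ 0\le p<\gamma^{-2},\ R(p)\ge0\big\}.\tag{9}$$
The next section shows that the same number governs large swings, with the secant slope $f(\Delta)/\Delta$ in place of $f'(0)$.

## III. LYAPUNOV FUNCTION AND STABILITY CRITERION

For each VSC, let $p$ be a maximizer in (9), and define
$$n=c-p,\quad \theta=\frac{\gamma p-h}{n},\quad b=\theta+\gamma,\quad w=1-\gamma bp,\quad B=1-2w.$$
The function assigned to this VSC is
$$\begin{aligned}W(\Delta,x)&=nb\Big(x-\frac Bb\Delta\Big)^2+\Pi(\Delta),\\ \Pi(\Delta)&=2n\theta\int_0^\Delta f(y)\,dy+\frac{nBw}{b}\Delta^2-2\sigma\rho(1-\cos\Delta).\end{aligned}\tag{10}$$
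If $f'(0)>c$, let $J=(\Delta_-,\Delta_+)$ be the largest interval around $0$ on which $f(\Delta)/\Delta>c$. Following [1], it is called the *dissipative region*. It is bounded, because $f$ is bounded and $c>0$.

**Lemma 1:** *Suppose (3) holds.*

i. *The maximum in (9) is attained, and $p,n,\theta>0$.*

ii. *Along any solution of $\dot\Delta=\gamma u+x$, $\dot x=u$, $u=-f+h\dot\Delta+d$, with arbitrary input $d$,*
$$\begin{aligned}\dot W={}&d^2-|\zeta|^2-2n\Delta(f-c\Delta)-\sigma^2(\Delta^2-|\varepsilon|^2)\\&-2n\gamma b\,[u+p(\Delta-\gamma\dot\Delta)]^2-[d-n(\Delta+\theta\dot\Delta)]^2.\end{aligned}\tag{11}$$

iii. *If $f'(0)>c$, then $\Pi$ is strictly decreasing on $[\Delta_-,0]$ and strictly increasing on $[0,\Delta_+]$.*

The proof is in Appendix A. By (iii), $W$ is positive definite on $\bar J\times\mathbb R$, and the critical level
$$W_{\mathrm{cr}}=\min\{\Pi(\Delta_-),\Pi(\Delta_+)\}$$
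is positive. Since $|\varepsilon|\le|\Delta|$, equations (6) and (11) give
$$\dot W_k\le|(G\zeta+r)_k|^2-|\zeta_k|^2-2n_k\Delta_k(f_k-c_k\Delta_k).\tag{12}$$

It remains to account for the energy stored in the network. Choose weights $\mu_k>0$, write $|y|_\mu^2=\sum_k\mu_k|y_k|^2$ with associated $L^2$ norm $\|\cdot\|_\mu$, and put
$$g=\|\operatorname{diag}(\mu)^{1/2}\,G\,\operatorname{diag}(\mu)^{-1/2}\|_\infty.$$
For $g<1$, the available storage of the network is
$$S(t)=\sup\Big\{\int_t^\infty\big(|G\xi+r|_\mu^2-|\xi|_\mu^2\big)\,dt':\ \xi\in L^2,\ \xi=\zeta\text{ on }[0,t]\Big\}.$$
Taking $\xi=0$ after $t$ shows that $S(t)\ge0$. Maximizing $(gy+\|r\|_\mu)^2-y^2$ over $y$ gives
$$S(0)\le\frac{\|r\|_\mu^2}{1-g^2}.\tag{13}$$
The LF of the whole system is
$$V=\sum_k\mu_kW_k(\Delta_k,x_k)+S.$$

**Theorem 1:** *Suppose (2), (3) hold, $r\in L^2$, and $f_k'(0)>c_k$ and $\Delta_k(0)\in J_k$ for every $k$. Suppose also that one of the following tests is passed.*

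*(a) For some weights $\mu_k>0$, $g<1$ and*
$$V(0)<\min_k\mu_kW_{\mathrm{cr},k}.\tag{14}$$

*(b) For some $Y_k>0$ with $Y_k^2\le W_{\mathrm{cr},k}$,*
$$W_k(0)+\Big(\sum_l\|G_{kl}\|_\infty Y_l+\|r_k\|\Big)^2<Y_k^2\quad\text{for every }k.\tag{15}$$

*Then (1), (4) has a unique solution on $[0,\infty)$. Each $\Delta_k(t)$ remains in $J_k$, each $\dot\Delta_k$ is in $L^2$, and $(\Delta_k,x_k)\to(0,0)$. In case (a), $V$ is nonincreasing.*

*Proof:* By Appendix B, a unique local solution exists, and it can be continued as long as $\|\dot\Delta\|_t$ stays bounded. While every $\Delta_k$ lies in $\bar J_k$, integration of (12) gives
$$W_k(t)+\|\zeta_k\|_t^2+2n_k\int_0^t\Delta_k(f_k-c_k\Delta_k)\,dt'\le W_k(0)+\|(G\zeta+r)_k\|_t^2,\tag{16}$$
and all terms on the left are nonnegative.

In case (a), let $t_1<t_2$. Every $\xi$ admissible for $S(t_2)$ is admissible for $S(t_1)$, so causality gives
$$S(t_1)\ge S(t_2)+\int_{t_1}^{t_2}\big(|G\zeta+r|_\mu^2-|\zeta|_\mu^2\big)\,dt.$$
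Together with (12), this shows that $V$ is nonincreasing while all $\Delta_k\in\bar J_k$. Thus $\mu_k\Pi_k(\Delta_k)\le V(0)<\mu_kW_{\mathrm{cr},k}$, and no angle can reach an endpoint of its interval. The weighted sum of (16) has right side at most
$$\sum_k\mu_kW_k(0)+\big(g\|\zeta\|_{\mu,t}+\|r\|_\mu\big)^2.$$
As $g<1$, $\|\zeta\|_{\mu,t}$ is bounded uniformly in $t$.

In case (b), suppose that $\Delta_l\in\bar J_l$ and $\|\zeta_l\|_t\le Y_l$ for all $l$ up to time $t$. Then the right side of (16) is at most the left side of (15), which is a constant smaller than $Y_k^2\le W_{\mathrm{cr},k}$. By continuity, no $\|\zeta_k\|_t$ can reach $Y_k$ and no angle can reach an endpoint.

In both cases $\Delta_k$ stays in a compact subset of $J_k$, and the left side of (16) is bounded uniformly in $t$. By (6),
$$\rho_k^2\|\dot\Delta_k\|_t^2\le\|\zeta_k\|_t^2+\sigma_k\rho_k|\varepsilon_k(0)|^2.$$
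Hence the solution is global and $\dot\Delta_k\in L^2$. On a compact subset of $J_k$, the product $\Delta(f_k-c_k\Delta)$ is at least a positive multiple of $\Delta^2$, so $\Delta_k\in L^2$. Then (5) and (6) give $u_k\in L^2$, and (1) gives $x_k,\dot x_k\in L^2$. A function that lies in $L^2$ together with its derivative tends to zero. ∎

By (13), neither test needs a state-space model of the network. The frequency response and the energy of $r$ suffice. If the disturbance is a sag of the source voltages, $t=0$ may also be placed at its inception. Then $W_k(0)=0$, and the tests limit the energy of the sag regardless of its waveform.

Test (a) shares one energy margin among all VSCs, whereas test (b) gives each its own. If $\sum_l\|G_{kl}\|_\infty\le\bar g<1$ and $W_{\mathrm{cr},k}\ge Y^2$ for all $k$, then (15) follows from
$$W_k(0)+(\bar gY+\|r_k\|)^2<Y^2,$$
in which $N$ does not appear.

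## IV. EXACTNESS AND APPLICATION EXAMPLES

### A. Comparison with the Second-Order Criterion

Let $N=1$, $\sigma=0$, $h>0$, and let $\rho\to0$. Since $0<\gamma p-h<\rho$, it follows that $p\to h/\gamma$ and $n\to0$. Identity (A1) below gives $w=-n/(2p)\to0$, so $B\to1$ and $b\to1/h$. Therefore
$$c\to\frac h\gamma,\qquad \frac{W}{2nb}\to\frac12(x-h\Delta)^2+(1-\gamma h)\int_0^\Delta f(y)\,dy.$$
These are the small-signal threshold and the LF of [1].

The threshold also gives a tuning rule. Fix the network and $k_{\mathrm p}$, with $N=1$, $\sigma=0$ and $f'(0)>0$. Then $f,h,\rho$ are proportional to $k_{\mathrm i}$, and (3) restricts $k_{\mathrm p}$ only. Substituting $p=\hat p/\gamma^2$ in (9) shows that $c$ is proportional to $k_{\mathrm i}^2$. Thus $f'(0)>c$ is an explicit upper bound on $k_{\mathrm i}$. As $k_{\mathrm i}\to0$, $J$ expands to the whole interval between the two adjacent unstable equilibrium angles.

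### B. Exactness of the Threshold

Consider one inverter with ideal current control at unity power factor. Normalize so that $k_{\mathrm i}U_{\mathrm g}=1$ and $T(s)=Z(s+j\omega_{\mathrm g})$. The RL model is $Z_0(s)=R_{\mathrm g}+hs$, with $R_{\mathrm g}\ge0$, $h>0$, $m=h\omega_{\mathrm g}<1$ and $\delta_{\mathrm s}=\arcsin m$. Let $\mathcal Z$ be the set of passive (positive-real) impedances, lumped or distributed, such that
$$Z(j\omega_{\mathrm g})=Z_0(j\omega_{\mathrm g}),\qquad \Big\|\frac{(Z-Z_0)(s+j\omega_{\mathrm g})}{\sigma+\rho s}\Big\|_\infty<1.\tag{17}$$
All these grids have the same short-circuit ratio and the same operating point. Define the *critical frequency* $\nu_*=\sqrt{p/(1-\gamma^2p)}$, with $p$ a maximizer in (9).

**Theorem 2:** *Suppose (3) holds and $\nu_*<\omega_{\mathrm g}$.*

i. *If $\cos\delta_{\mathrm s}>c$, Theorem 1 applies to every $Z\in\mathcal Z$ with the same $W$, $J$ and $W_{\mathrm{cr}}$. In particular, for $r=0$, every initial state with $\Delta\in J$ and $W<W_{\mathrm{cr}}$ converges to the operating point on all these grids.*

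ii. *If $\cos\delta_{\mathrm s}<c$, there is a $Z\in\mathcal Z$ for which the linearization at the operating point has a characteristic root with positive real part.*

Part (i) is Theorem 1 with $M=Z_0(j\omega_{\mathrm g})$ and $H=h$. Part (ii) is proved in Appendix C. Apart from the boundary case, the large-signal certificate therefore exists precisely when every passive grid in the envelope is small-signal stable. This exactness concerns the threshold. The certified region remains an inner estimate, and a particular grid can be stable when the test fails.

### C. A Numerical Example

The test case of [1] has $m=0.5$, $\gamma=1.414$ and $h=0.0225$, with a time unit of 70.7 ms. Table I evaluates (9) and (10) for $\sigma=0$. The last two columns describe the certified region for $r=0$.

TABLE I
CERTIFIED REGION FOR DIFFERENT IMPEDANCE ENVELOPES

| $\rho$ | $c$ | $\Delta_+$ | Bound on $\lvert x\rvert$ at $\Delta=0$ |
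|---|---|---|---|
| $\to0$ (as in [1]) | 0.016 | 118° | 1.15 |
| 0.1 | 0.093 | 108° | 1.06 |
| 0.2 | 0.182 | 96° | 0.96 |
| 0.4 | 0.409 | 68° | 0.67 |
| 0.634 | 0.866 | 0° | 0 |

The row $\rho=0.2$ admits every stable lumped grid whose impedance differs from the RL line by at most 0.088 pu per hertz of distance from 50 Hz. This allows deviations of 1.7 pu at 30 Hz and 39 pu at 500 Hz, against a fundamental reactance of 0.5 pu. Both listed dimensions of the region shrink by less than 20%. Just above $\rho=0.634$, Theorem 2 supplies a passive grid with the same short-circuit ratio on which the inverter is unstable.

### D. Current Control in the PLL Frame

A PI current controller in the PLL frame adds one nonlinear term. Let $N=1$ and $\sigma=0$. Assume that decoupling uses the nominal frequency and that any feedforward filter acts in the stationary frame.

The integrator obeys $\dot\xi=K(I-e^{-j\Delta}i)$, where $i$ is the current in the steady-state frame. With $\xi_{\mathrm s}$ its steady value, put $\eta=e^{j\Delta}(\xi-\xi_{\mathrm s})$. The integrator contributes $\xi_{\mathrm s}e^{j\Delta}+\eta$ to the converter voltage, and
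$$\dot\eta=K(Ie^{j\Delta}-i)+\chi,\qquad \chi=j\dot\Delta\,\eta.$$
The electrical system is therefore linear in the two inputs $\varepsilon$ and $\chi$. Assume that it is finite-dimensional and stable, and that the transfer function $G_\chi$ from $\chi$ to $v$ is strictly proper. Then (4) gains the term $G_\chi\chi$, and
$$\eta=\eta_0\varepsilon+\ell_1*\dot\varepsilon+\ell_2*\chi+r_\eta,\tag{18}$$
where $\eta_0$ is a static gain, $\ell_1,\ell_2\in L^2$ are impulse responses, and $r_\eta$ is the free response.

**Proposition 1:** *Let $f'(0)>c$ and $\Delta(0)\in J$. Suppose $\bar\eta,Y>0$ satisfy $Y^2\le W_{\mathrm{cr}}$ and*
$$W(0)+\Big[\Big(\|G\|_\infty+\frac{\bar\eta}{\rho}\|G_\chi\|_\infty\Big)Y+\|r\|\Big]^2<Y^2,$$
$$|\eta_0|\varepsilon_Y+(\|\ell_1\|+\bar\eta\|\ell_2\|)\frac Y\rho+\sup|r_\eta|<\bar\eta,$$
*where $\varepsilon_Y=\max\{|\varepsilon|:\Delta\in\bar J,\ \Pi(\Delta)\le Y^2\}$. Then $\Delta$ remains in $J$ and $(\Delta,x)\to(0,0)$.*

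*Proof:* The first inequality forces $\|G\|_\infty<1$. By (3), the algebraic equation for $\dot\Delta$ is then a contraction, so the system is a locally Lipschitz differential equation.

Initially $\Delta\in J$ and, by (18), $|\eta|<\bar\eta$. While $\Delta\in\bar J$, $|\eta|\le\bar\eta$ and $\|\zeta\|_t\le Y$, one has $\|\dot\varepsilon\|_t\le Y/\rho$ and $\|\chi\|_t\le\bar\eta Y/\rho$. Inequality (16), with $G_\chi\chi$ added to $r$, bounds $W+\|\zeta\|_t^2$ by a constant below $Y^2$. The Cauchy–Schwarz inequality in (18) then bounds $|\eta|$ by a constant below $\bar\eta$. None of the three limits can therefore be reached. All states stay bounded, $\chi\in L^2$, and convergence follows as in Theorem 1. ∎

Whenever $\|G\|_\infty<1$, both inequalities hold for sufficiently small initial data and transients: first choose $\bar\eta$ small, and then $Y$.

### E. Global Convergence with the Integrator Disabled

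Reducing the PLL to first order is a known remedy for LOS on the reduced model [16]. It carries over to dynamic grids. Let $N=1$, $\sigma=0$, $\|G\|_\infty<1$ and $f=\sin\delta-m$ with $|m|<1$. Hold $x$ at zero, so that $\dot\Delta=\gamma u$.

**Proposition 2:** *Put $\lambda=1/\gamma-h$ and $\beta=\pi m/[2(\sqrt{1-m^2}+m\arcsin m)]$. If $\rho<\lambda\sqrt{1-\beta^2}$, then for every initial angle and every $r\in L^2$, $\delta$ converges to a zero of $\sin\delta-m$.*

*Proof:* Equation (5) becomes $f+\lambda\dot\Delta=d$. By the choice of $\beta$, the function $f+\beta|f|$ has zero mean over a period. Hence $|\int_0^t(f+\beta|f|)\dot\Delta\,dt'|\le C$ for a constant $C$, and
$$\begin{aligned}(\rho\|\dot\Delta\|_t+\|r\|)^2\ge\|d\|_t^2&\ge\|f\|_t^2-2\lambda|\beta|\,\|f\|_t\|\dot\Delta\|_t+\lambda^2\|\dot\Delta\|_t^2-2\lambda C\\&\ge\lambda^2(1-\beta^2)\|\dot\Delta\|_t^2-2\lambda C.\end{aligned}$$
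Thus $\|\dot\Delta\|_t$ is bounded, and the solution is global by Appendix B with $x=0$. The signal $f=d-\lambda\dot\Delta$ and its derivative are in $L^2$, so $f\to0$. The zeros of $f$ are isolated, so $\delta$ converges to one of them. ∎

For the test case, the condition holds for $\rho<0.49$.

## V. CONCLUSION

For PLL-based VSCs with constant current references on a stable linear network, large-signal GSS can be certified from the frequency response and the energy of the post-fault transient, without model reduction. The criterion compares the secant slope of each synchronizing curve with the threshold (9). In the single-inverter setting of Theorem 2, this threshold is also necessary over the passive grids in the envelope. Outer power and dc-voltage loops, saturation and grid-forming units lie outside the model and remain to be treated.

## APPENDIX

### A. Proof of Lemma 1

*Part (i).* For variable $p$, write $q=\gamma p-h$ and $a=1-\gamma^2p$. Then
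$$R'(p)=\frac{\rho^2-q^2}{a^2}-\frac{2\gamma qp}{a}.$$
By (3), $R\to-\infty$ as $p\to\gamma^{-2}$. Since $R(0)\ge0$, the maximum is attained.

Let $p_0=\max(h,0)/\gamma$. If $h\ge0$, then $R(p)\le\sigma^2+\rho^2p/a\le R(p_0)$ for $p\le p_0$, and $R'(p_0)>0$. If $h<0$, then $p_0=0$ and $R'(0)=\rho^2-h^2>0$. In both cases $R(p_0)\ge0$, so every maximizer has $p>p_0$ and hence $q>0$.

If $R$ vanished at a maximizer, then $\rho^2\le q^2$ and $R'<0$ there. Decreasing $p$ by a small amount would increase $\sqrt R$ by the order of its square root, a contradiction. So $n=\sqrt R>0$ and $\theta=q/n>0$.

At the maximizer, $R'=-2n$ and $R=n^2$. Since $q=\theta n$ and $w=a-\theta\gamma p$, these equations become
$$\rho^2=\theta^2n^2-2naw,\qquad \sigma^2=n^2+2npw.\tag{A1}$$

*Part (ii).* Expanding (10) gives $W=2nW_0-\sigma\rho|\varepsilon|^2$, where
$$W_0=\theta\int_0^\Delta f(y)\,dy+\tfrac12\big(bx^2-2B\Delta x+\gamma pB\Delta^2\big).$$
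Put $\omega=\dot\Delta$, $\phi=\Delta+\theta\omega$ and $E=u+p(\Delta-\gamma\omega)$. Using $x=\omega-\gamma u$,
$$\dot W_0=\theta f\omega+b(\omega u-\gamma u^2)-B(\omega^2-\gamma\omega u+\Delta u)+\gamma pB\Delta\omega.$$
Add $\gamma bE^2$ and use $\gamma bp=1-w$, $B=1-2w$ and $w-a=-\theta\gamma p$. This gives
$$\dot W_0+\gamma bE^2=\theta f\omega+\phi(u-\gamma p\omega)+aw\omega^2+p(1-w)\Delta^2.$$
Now $u-\gamma p\omega=-f-\theta n\omega+d$ and $2\theta\omega\phi=\phi^2+\theta^2\omega^2-\Delta^2$. With $c=p+n$, the right side equals
$$-\Delta(f-c\Delta)+\phi d-\frac n2\phi^2-\Big(\frac{\theta^2n}{2}-aw\Big)\omega^2-\Big(\frac n2+pw\Big)\Delta^2.$$
Multiplying by $2n$ and using (A1),
$$2n\dot W_0=d^2-\rho^2\omega^2-\sigma^2\Delta^2-2n\Delta(f-c\Delta)-2n\gamma bE^2-(d-n\phi)^2.$$
Subtracting $\sigma\rho\,\frac{d}{dt}|\varepsilon|^2$ and using (6) gives (11).

*Part (iii).* Write
$$\Pi=2n\theta\int_0^\Delta(f(y)-cy)\,dy+\sigma\rho(\Delta^2-2+2\cos\Delta)+\kappa\Delta^2,\qquad \kappa=n\theta c+\frac{nBw}{b}-\sigma\rho.$$
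On $\bar J$, the first term increases strictly away from $0$ and the second does not decrease. It suffices to show $\kappa\ge0$. By (A1),
$$\sigma\rho\le\tfrac12\big(\theta\sigma^2+\rho^2/\theta\big)=\theta n^2+\theta npw-naw/\theta.$$
Using $bp=(1-w)/\gamma$ and $ab=\theta+\gamma w$,
$$\frac{b\kappa}{n}\ge\theta bp(1-w)+Bw+\frac{abw}{\theta}=\frac{[\theta(1-w)+\gamma w]^2}{\theta\gamma}\ge0.\qquad∎$$

### B. Existence and Uniqueness of Solutions

Take $y_k=\rho_k\dot\Delta_k\in L^2[0,\tau]$ as the unknown. It determines $\Delta$ by integration and $x$ by $\gamma_k\dot x_k+x_k=\dot\Delta_k$. Equations (1), (4) are equivalent to
$$y_k=\frac{\gamma_k\rho_k}{1-\gamma_kh_k}\Big(\frac{x_k}{\gamma_k}-f_k(\Delta_k)+d_k\Big),\qquad \zeta_k=\sigma_k\varepsilon_k+je^{j\Delta_k}y_k.\tag{A2}$$
The prefactor is below one by (3). Use the $\mu$-weighted norm in case (a), and the norm $\max_k\|y_k\|_\tau/Y_k$ in case (b). In either norm $G$ has gain at most some $g_0<1$.

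For fixed $\Delta$ and $x$, the right side of (A2) is $g_0$-Lipschitz in $y$. The map $y\mapsto(\Delta,x)$ has Lipschitz constant $O(\sqrt\tau)$ into the supremum norm. On the unit ball, the full map therefore has Lipschitz constant at most $g_0+O(\sqrt\tau)$, and its values have norm at most $g_0+O(\sqrt\tau+\|r\|_\tau)$. For small $\tau$ it is a contraction of that ball.

If a solution on a finite interval $[0,t_1)$ has $y\in L^2$, then $\Delta$ and $x$ have limits at $t_1$. The argument restarts there, with $r$ replaced by $r+G(\zeta1_{[0,t_1]})\in L^2$. ∎

### C. Proof of Theorem 2(ii)

Put $c_0=\cos\delta_{\mathrm s}$ and $Z_1=Z-Z_0$. To first order $\varepsilon=j\Delta$, so the characteristic equation is
$$F(s)=\tfrac12\big[Z_1(s+j\omega_{\mathrm g})+Z_1(s-j\omega_{\mathrm g})\big].\tag{A3}$$
If $c_0<h/\gamma$, take $Z_1=0$. Then $(1+\gamma s)F=(1-\gamma h)s^2+(\gamma c_0-h)s+c_0$ has a root with positive real part. Assume from now on that $h/\gamma\le c_0<c$.

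*Choice of frequency.* Let $p_*$ be the maximizer defining $\nu_*$. On $[h/\gamma,p_*]$ the function $R(p)(1-\gamma^2p)/p$ is decreasing, so $R>0$ there. Take $p=p_*$ if $c_0>p_*$, and otherwise take $p$ slightly below $c_0$. In both cases
$$0<p\le p_*,\qquad p<c_0<p+\sqrt{R(p)}.$$
Let $\nu\in(0,\nu_*]$ correspond to $p$. By (8), $\operatorname{Re}F(j\nu)>0$, and there is a number $A$ with
$$|F(j\nu)|<A<\sqrt{\sigma^2+\rho^2\nu^2}.$$

*Construction of the grid.* The function $\psi(s)=\sqrt{s^2+1}-s$ is the impedance of a semi-infinite LC ladder. It maps the open right half-plane conformally onto $\{|z|<1,\ \operatorname{Re}z>0\}$, with inverse $(z^{-1}-z)/2$. It extends analytically to $|s|>1$, where $|\psi(s)|\le1/|s|$ and imaginary arguments give imaginary values.

For small $\alpha>0$, define
$$X_\pm(s)=\frac{s^2+(\omega_{\mathrm g}\pm\nu)^2}{2s},\qquad Q(s)=A\,\psi\Big(\frac{X_+(s)}{\alpha}\Big)+A\,\psi\Big(\frac{X_-(s)}{\alpha}\Big).$$
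The function $Q$ is positive real, being a sum of compositions of positive-real functions. The numbers $X_\pm(j\omega_{\mathrm g})$ are imaginary and nonzero. Hence $Q(j\omega_{\mathrm g})=j\omega_{\mathrm g}L_\alpha$ with $L_\alpha$ real and $O(\alpha)$. Put $Z_1=Q-sL_\alpha$. For small $\alpha$,
$$Z=R_{\mathrm g}+(h-L_\alpha)s+Q$$
is positive real and agrees with $Z_0$ at $j\omega_{\mathrm g}$.

*The envelope.* The zeros of $X_\pm(s+j\omega_{\mathrm g})$ are $\pm j\nu$ and $-j(2\omega_{\mathrm g}\pm\nu)$. As $\nu<\omega_{\mathrm g}$, these four points are distinct and have modulus at least $\nu$. Fix small disjoint neighborhoods of them on which $|\sigma+\rho s|\ge A'$ for some $A'>A$.

For $\operatorname{Re}s>0$ inside these neighborhoods, $|Z_1(s+j\omega_{\mathrm g})|\le A+O(\alpha)$. Outside them, $Q(s+j\omega_{\mathrm g})=O(\alpha)$ uniformly. On a fixed disc around $s=0$, the function $Z_1(s+j\omega_{\mathrm g})$ is analytic, is $O(\alpha)$ and vanishes at the center, so it is $O(\alpha|s|)$. Since $|\sigma+\rho s|\ge\rho|s|$, the quotient in (17) is $O(\alpha)$ outside the four neighborhoods. Thus $Z\in\mathcal Z$ for small $\alpha$.

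*The unstable root.* Put $s=j\nu+\alpha z$. Both $X_\pm$ have derivative $1$ at their zeros. As $\alpha\to0$, the right side of (A3) minus the left side therefore converges to
$$A\psi(z)-F(j\nu),$$
locally uniformly in $\operatorname{Re}z>0$. This limit is nonconstant, and it has a zero because $F(j\nu)/A$ lies in the image of $\psi$. By Hurwitz's theorem, (A3) has a root with $\operatorname{Re}s=\alpha\operatorname{Re}z>0$ for all small $\alpha$. ∎
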